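# A short proof of the limit of the resistance distance on fully connected random geometric graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Radl, von Luxburg and Hein showed that the rescaled resistance distance between two sample points converges to the sum of their inverse limit degrees, if the graph is built from a positive continuous similarity function on a compact set. We prove this by subtracting two of Kirchhoff's equations. On a fully connected graph with $n$ vertices and all weights, loops included, in $[l,M]\subset(0,\infty)$, the resistance equals the sum of the two inverse degrees up to a relative error of at most $(M-l)/(nl)$. A graph with two clusters attains this bound. Their limit theorem for Gaussian weights with slowly shrinking bandwidth follows too, under a weaker condition on the bandwidth.

## 1 Introduction

A weighted graph on a data set can be read as an electrical network in which similar points are joined by good conductors. The effective resistance is then a distance between data points. Every path of the graph contributes to it, so one might expect it to reveal clusters. Radl, von Luxburg and Hein (2009) discovered that this fails on large fully connected random geometric graphs over a compact set:

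> For a fixed positive continuous similarity function, and for a Gaussian one whose bandwidth shrinks slowly enough, the resistance between two vertices is asymptotic to the sum of their inverse degrees.

Their proof expresses the resistance through four entries of the inverse of a regularized Laplacian. It treats the diagonal and off-diagonal entries by separate perturbation identities, and bounds the norm of the inverse by a Neumann series. Later, von Luxburg, Radl and Hein (2010, 2011, 2014) developed two further methods. One constructs flows on $\varepsilon$-graphs and nearest neighbor graphs. The other combines a spectral representation of the resistance with an estimate of the spectral gap, and applies to fully connected graphs as well. Under regularity assumptions on the domain, these methods also reach sparse graphs and smaller bandwidths. We do not reprove those extensions.

In this paper we give an elementary proof of both theorems of Radl et al. (2009). We remove the expected inverse-degree terms from the electrical potential, write down Kirchhoff's law at the two vertices where the remainder is largest and smallest, and subtract. One chain of inequalities then gives the upper and the lower bound together. No regularization, operator norm, series, eigenvalue or flow is needed. The error constant improves, and the bound on the relative error is exactly attained.

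The ingredients have a history. Simons and Yao (1998) approximated, entrywise to order $n^{-2}$, the inverses of certain matrices with negative off-diagonal entries, including grounded Laplacians of the graphs considered here. To our knowledge, the device of subtracting an explicit guess and comparing the extreme entries of the remainder goes back to them. Yan (2019) uses it for matrices with positive entries. That argument divides each equation by its diagonal entry and then bounds a contraction coefficient by a separate optimization. We leave the equations undivided, and this step disappears. Controlling an oscillation by the weight that two rows have in common is the classical idea behind ergodicity coefficients of Markov chains (Dobrushin, 1956). Our contribution is the resulting short proof and its sharp bound.

## 2 General setup, definitions and notation

**General setup.** Throughout, $\mathcal X\subset\mathbb R^N$ is compact, and $X_1,X_2,\dots$ are independent with a common Lebesgue density $p$ that is positive on $\mathcal X$ and zero elsewhere. A similarity function is a symmetric continuous map $k:\mathcal X\times\mathcal X\to(0,\infty)$. By compactness,
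$$0<l:=\min k\le M:=\max k<\infty .$$
The graph $G_n$ has vertices $X_1,\dots,X_n$ and weights $k_{ij}:=k(X_i,X_j)$. In subscripts we identify a vertex with its index. As in Radl et al. (2009), the degree $\deg_i:=\sum_{j=1}^n k_{ij}$ includes the loop $k_{ii}$. The empirical and limit degree functions are
$$d_n(x):=\frac1n\sum_{j=1}^n k(x,X_j),\qquad d(x):=\int k(x,y)\,p(y)\,dy .$$
Both are at least $l$, and $\deg_i=n\,d_n(X_i)$.

**Resistance distance on graphs.** Let $K=(k_{ij})$, let $D$ be the diagonal matrix of degrees, and let $L:=D-K$, so that
$$(Lf)_i=\sum_{j=1}^n k_{ij}(f_i-f_j).$$
Write $e_i$ for the $i$-th unit vector. A unit current from a vertex $a$ to a vertex $b\neq a$ produces a potential $v$ obeying Kirchhoff's law. The resistance distance is by definition the potential drop:
$$Lv=e_a-e_b,\qquad r_n(a,b):=v_a-v_b. \tag{1}$$
Such a $v$ exists and is unique up to a constant. Indeed, $\langle f,Lf\rangle=\frac12\sum_{i,j}k_{ij}(f_i-f_j)^2$, so the kernel of the symmetric matrix $L$ consists of the constants, and its range consists of the vectors with sum zero. Choosing $v=L^+(e_a-e_b)$ shows that (1) agrees with the usual pseudoinverse formula.

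## 3 Convergence of the resistance distance

We begin with a similarity function that does not depend on $n$. The following statement contains Theorem 3.1 of Radl et al. (2009).

**Theorem 3.1 (Fixed similarity function).** *In the setup of Section 2, let $a\ne b$ be two of the points $X_1,X_2,\dots$.*

*(i) Whenever $G_n$ contains $a$ and $b$,*
$$\left|\,n r_n(a,b)-\frac1{d_n(a)}-\frac1{d_n(b)}\right|\;\le\;\frac{M-l}{nl}\left(\frac1{d_n(a)}+\frac1{d_n(b)}\right)\;\le\;\frac{2(M-l)}{l^2\,n}. \tag{2}$$

*(ii) Almost surely, $1/d_n(a)+1/d_n(b)\to 1/d(a)+1/d(b)$ as $n\to\infty$.*

*In particular, $n r_n(a,b)\to 1/d(a)+1/d(b)$ almost surely.*

Part (i) is deterministic, and its proof applies to any symmetric weights in $[l,M]$. The constant $2(M-l)/l^2$ replaces $4M^2/l^3+2M/l^2+2/l$ in the original proof.

*Proof.* (i) Take $v$ from (1) and put
$$g:=v-\frac{e_a}{\deg_a}+\frac{e_b}{\deg_b},\qquad\text{so that}\qquad g_a-g_b=r_n(a,b)-\frac1{\deg_a}-\frac1{\deg_b}.$$
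Apply $L=D-K$ to $g$. Since $Lv=e_a-e_b$ and $De_i=\deg_i e_i$, the unit vectors cancel, leaving
$$\sum_{j=1}^n k_{ij}(g_i-g_j)=\frac{k_{ia}}{\deg_a}-\frac{k_{ib}}{\deg_b}\qquad\text{for all } i. \tag{3}$$
Let $g$ be largest at $s$ and smallest at $t$, and subtract (3) at $t$ from (3) at $s$. All differences $g_s-g_j$ and $g_j-g_t$ are nonnegative and all weights lie in $[l,M]$, so
$$
\begin{aligned}
nl\,(g_s-g_t)&\le\sum_{j=1}^n\big[k_{sj}(g_s-g_j)+k_{tj}(g_j-g_t)\big]\\
&=\frac{k_{sa}-k_{ta}}{\deg_a}+\frac{k_{tb}-k_{sb}}{\deg_b}
\;\le\;(M-l)\left(\frac1{\deg_a}+\frac1{\deg_b}\right).
\end{aligned}\tag{4}
$$
As $|g_a-g_b|\le g_s-g_t$ and $\deg_i=n\,d_n(X_i)\ge nl$, this proves (2).

(ii) Let $a=X_i$. Given $X_i$, the terms $k(a,X_j)$ with $j\ne i$ are bounded and i.i.d. with mean $d(a)$. The strong law of large numbers gives $d_n(a)\to d(a)>0$ almost surely. The same holds for $b$. ∎

Because (2) holds for each $n$ separately, the similarity function may change with $n$. Consider the Gaussian similarity function with bandwidth $h>0$,
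$$k_h(x,y):=(2\pi h^2)^{-N/2}\exp\left(-\frac{\|x-y\|^2}{2h^2}\right).$$
Write $r_{n,h}$ and $d_{n,h}$ for the corresponding resistance distance and empirical degree function. Let $\Delta:=\operatorname{diam}\mathcal X$, which is positive because $\mathcal X$ carries a density.

**Theorem 3.2 (Gaussian similarity function with shrinking bandwidth).** *In the setup of Section 2, give $G_n$ the weights $k_{h(n)}$, where*
$$h(n)\to0\qquad\text{and}\qquad \varepsilon_n:=\frac1n\exp\left(\frac{\Delta^2}{2h(n)^2}\right)\to0 .$$
*Then any two distinct sample points $a,b$ satisfy*
$$n\,r_{n,h(n)}(a,b)\to\frac1{p(a)}+\frac1{p(b)}\qquad\text{almost surely.}$$

If
$$h(n)^2\ge\frac{c\,\Delta^2}{2\log n}, \tag{5}$$
then $\varepsilon_n\le n^{1/c-1}$, which tends to zero for every $c>1$. Theorem 3.2 of Radl et al. (2009) is the case $c=3$ with $p$ continuous.

*Proof.* Write $h=h(n)$. For $k=k_h$ we have $M/(nl)=\varepsilon_n$, so (2) gives
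$$\left|\,n r_{n,h}(a,b)-\frac1{d_{n,h}(a)}-\frac1{d_{n,h}(b)}\right|\le\varepsilon_n\left(\frac1{d_{n,h}(a)}+\frac1{d_{n,h}(b)}\right).$$
It therefore suffices to show that $d_{n,h}(X_i)\to p(X_i)$ almost surely for each $i$. This is the consistency of the kernel density estimator, which the original proof quotes. We include the standard argument, since $p$ may jump at the boundary of $\mathcal X$.

For large $n$ we have $\varepsilon_n\le1$, hence $h^{-2}\le 2\Delta^{-2}\log n$ and $M=(2\pi h^2)^{-N/2}=O((\log n)^{N/2})$. Condition on $X_i=x$. The loop contributes $M/n\to0$ to $d_{n,h}(x)$. The other $n-1$ terms $k_h(x,X_j)$ are independent, lie in $[0,M]$, and have mean
$$p_h(x):=\int k_h(x,y)\,p(y)\,dy .$$
By the inequality of Hoeffding (1963), their average differs from $p_h(x)$ by more than $u$ with probability at most $2\exp(-2(n-1)u^2/M^2)$. For $u=n^{-1/4}$ this is summable in $n$. By the Borel–Cantelli lemma, the difference tends to zero almost surely.

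Finally, for any $p\in L^1(\mathbb R^N)$, the Gaussian averages $p_h(x)$ converge to $p(x)$ as $h\to0$ for Lebesgue-almost every $x$ (Folland, 1999, Theorem 8.15). Since $X_i$ has a density, it is almost surely such a point. ∎

## 4 Examples

Two examples, each with two clusters, show how little room there is for improvement. Neither is needed for the proofs above.

**The bound on the relative error is attained.** Let $\mathcal X$ consist of two disjoint closed balls. Let $k=M$ for points in the same ball and $k=l<M$ otherwise. Denote the vertex sets in the two balls by $A$ and $B$, and suppose that $a\in A$ and $b\in B$.

The right side of (3) is constant on $A$, constant on $B$, and sums to zero. It is therefore a multiple of $L\mathbf 1_A$, which equals $l|B|$ on $A$ and $-l|A|$ on $B$. Hence $g$ is constant on each cluster. Subtracting (3) at $b$ from (3) at $a$ now gives $nl(g_a-g_b)=(M-l)(1/\deg_a+1/\deg_b)$, that is,
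$$n r_n(a,b)=\left(1+\frac{M-l}{nl}\right)\left(\frac1{d_n(a)}+\frac1{d_n(b)}\right).$$
So the first inequality in (2) is an equality. As $d_n\le M$, the rate $1/n$ cannot be improved.

**No constant $c<1$ suffices in (5) for all compact sets.** Fix $0<c<1$ and take equality in (5). Let $p$ be uniform on two disjoint closed balls separated by a gap $\delta$, with radii so small that $\gamma:=\delta^2/(c\Delta^2)>1$. Define $A$ and $B$ as before. Every Gaussian weight between $A$ and $B$ is at most $Mn^{-\gamma}$, where $M=O((\log n)^{N/2})$.

With positive probability, $a=X_1$ lies in $A$ and $b=X_2$ lies in $B$. In that case (1) and the Cauchy–Schwarz inequality give
$$1=\langle\mathbf 1_A,Lv\rangle^2\le\langle\mathbf 1_A,L\mathbf 1_A\rangle\,\langle v,Lv\rangle\le Mn^{2-\gamma}\,r_{n,h}(a,b).$$
Thus $n r_{n,h}(a,b)\ge n^{\gamma-1}/M\to\infty$, and the conclusion of Theorem 3.2 fails.

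## 5 Conclusion and future work

Both limit theorems of Radl et al. (2009) follow from the single estimate (4) and the convergence of the degrees. The estimate also identifies a worst case: for given $n$, $l$ and $M$, no graph has a larger relative error than the one with two ideal clusters.

The argument compares the vertices $s$ and $t$ through their common neighbors. In sparse $\varepsilon$-graphs and nearest neighbor graphs, distant vertices have none, so it does not apply there. It would be interesting to find an equally short proof for those graphs.
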